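# Local separation and a converse to the conditional independence theorem for cumulative distribution networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional independence theorem of Huang and Frey gives a sufficient graphical condition for independence in a cumulative distribution network (CDN). We weaken this condition to one that we call 'local separation', and we prove a converse. For a smooth CDN $F$ with positive density, on any graph and with functions of any arity, local separation implies $X_A\perp\!\!\!\perp X_B\mid X_C$. When local separation fails, the independence holds for at most $\max\{2|C|-1,0\}$ of the powers $F^t$, and an example shows that exceptional powers do occur. We then exclude exceptions in two families. In pairwise networks obeying a tail condition, which include all those with totally positive functions, conditional independence is equivalent to local separation. In networks of Gaussian functions of any arity, it is equivalent to graph separation whenever certain explicit precision entries are nonzero.

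## 1 Introduction

A cumulative distribution network writes a joint cumulative distribution function (CDF) as a product of functions of subsets of the variables. CDNs were introduced by Huang and Frey [5], and their independence properties are read from the graph $G$ that joins two variables when they share a function. The conditional independence theorem of [5], as developed in [6], states that $X_A\perp\!\!\!\perp X_B\mid X_C$ if $G$ has no path from $A$ to $B$ with all of its interior vertices in $C$. This is the global Markov property of bi-directed graphs [2, 12].

The theorem leaves open what happens when such a path exists. The difficulty is that the effects of several paths may cancel. A distribution with no independencies beyond those shown by its graph is called *faithful*. For Bayesian networks, faithfulness holds for almost all parameters [9] and for topologically typical distributions [1], but such results do not decide whether a given model is faithful. Faithfulness of every member of a family is known for totally positive densities of full support on undirected graphs [3], and for Gaussian distributions on bi-directed trees [8]. The converse closest to ours is that of Papastathopoulos and Strokorb [10]: in a max-stable vector with positive continuous density, two subvectors that are independent given all other variables are also marginally independent. We know of no earlier converse for general CDNs.

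We replace $G$ by a smaller graph that varies from point to point, and show that separation in these local graphs is sufficient for conditional independence. We then show that it is necessary, for every smooth CDN with positive density, apart from a bounded number of exceptional powers of the CDF. The main step is to prove that the contributions of the shortest paths cannot cancel identically, whatever their signs. Finally, we obtain converses with no exceptions for pairwise networks and for networks of Gaussian CDFs, the type of function used in the application of [5].

### 1.1 Example: Independencies that the graph does not show

Independence can arise in two ways that $G$ does not record. First, let $f,g,h$ be nonzero smooth functions with compact support in $(0,1)$, where $g$ and $h$ have disjoint supports. For small $\delta>0$,

$$\phi_{13}=x_1x_3\exp\big(\delta f(x_1)g(x_3)\big),\qquad \phi_{23}=x_2x_3\exp\big(\delta f(x_2)h(x_3)\big)\tag{1}$$

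are CDFs on $(0,1)^2$. Under $F=\phi_{13}\phi_{23}$, both $X_1$ and $X_2$ depend on $X_3$. However,

$$\partial_3F=F\cdot\big(2/x_3+\delta f(x_1)g'(x_3)+\delta f(x_2)h'(x_3)\big),$$

and at each $x_3$ one of the last two terms vanishes. Thus $X_1\perp\!\!\!\perp X_2\mid X_3$. The two edges of the path are never active at the same point.

Second, consider the following CDFs on $(-\infty,0)^2$:

$$\phi_{12}=\frac{2}{2-x_1-x_2},\qquad \phi_{j3}=\exp(x_j+x_3-x_jx_3),\quad j=1,2.\tag{2}$$

For $F=\phi_{12}\phi_{13}\phi_{23}$ we have

$$\partial_3F^t=t\,2^t\,(2-x_1-x_2)^{1-t}\exp\big(2tx_3+tx_1(1-x_3)+tx_2(1-x_3)\big).$$

So $X_1\perp\!\!\!\perp X_2\mid X_3$ holds under $F^t$ exactly when $t=1$. Here all edges are active everywhere, and two paths cancel at one power. We will show that only the first mechanism can persist over many powers.

## 2 Cumulative distribution networks and local separation

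Let $V$ be a finite set, and let each $X_v$ take values in an open interval $I_v$. A CDN is a CDF

$$F(x)=\prod_{e\in E}\phi_e(x_e),$$

where $E$ is a finite family of subsets covering $V$ and each $\phi_e$ is a CDF. The marginal $F_W$ on $W\subseteq V$ is the product of the marginals of the $\phi_e$. We write $\partial_J$ for one derivative in each variable of $J$, and $C+a$ for $C\cup\{a\}$. A *box* is a product of open intervals.

**Definition.** *A CDF $F$ is regular if, for all $J\subseteq W\subseteq V$, the derivative $\partial_JF_W$ exists in any order of differentiation and is continuous and strictly positive.*

By the product rule, a CDN whose functions are regular is regular. We call $t>0$ *admissible* if $F^t$ is a regular CDF. Every positive integer is admissible for a regular $F$. In that case $F^t$ is the CDF of the coordinatewise maximum of $t$ independent copies of $X$, and it is a CDN with functions $\phi_e^t$.

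Throughout, $A,B,C$ are disjoint, $A$ and $B$ are nonempty, and $W=A\cup B\cup C$. We say that $A$ and $B$ are *separated given $C$* in a graph if no path from $A$ to $B$ has all of its interior vertices in $C$. A single edge counts as such a path. For distinct $u,v\in W$, put

$$L=\log F_W,\qquad m_v=\partial_vL>0,\qquad w_{uv}=\partial_u\partial_vL.$$

**Definition.** *The local graph $G_W(x)$ has vertex set $W$ and an edge $uv$ whenever $w_{uv}(x)\ne0$. The sets $A$ and $B$ are locally separated given $C$ if they are separated given $C$ in $G_W(x)$ for every $x$.*

Every local graph is a subgraph of $G$, so separation in $G$ implies local separation. Example (1) shows that the implication is strict. Note also that all powers of $F$ have the same local graphs.

**Lemma (Conditioning).** *For regular $F$, we have $X_A\perp\!\!\!\perp X_B\mid X_C$ if and only if, for all $a\in A$ and $b\in B$,*

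$$\partial_{C+a+b}F_W\cdot\partial_CF_W-\partial_{C+a}F_W\cdot\partial_{C+b}F_W\equiv0.\tag{3}$$

*Proof.* Let $H=\partial_CF_W$. The conditional CDF of $(X_A,X_B)$ given $X_C$ is $H/\partial_CF_C$ [5]. Conditional independence therefore gives $H\,\partial_CF_C=\partial_CF_{A\cup C}\,\partial_CF_{B\cup C}$, which holds everywhere by continuity. So $H$ has the form $g(x_A,x_C)h(x_B,x_C)$. Conversely, differentiating such a factorization in $A$ and $B$ factorizes the density. As $H$ is positive on a box, it has this form exactly when $\partial_a\partial_b\log H\equiv0$ for all $a,b$, which is (3). □

We will work with a polynomial form of (3). A *packing* of $U\subseteq W$ is a possibly empty family of disjoint subsets of $U$, called *blocks*, each of size at least two. Define

$$\varepsilon_J=\frac{\partial_JL}{\prod_{v\in J}m_v},\qquad Z_U=\sum_{\text{packings }\mathcal M\text{ of }U}\ \prod_{J\in\mathcal M}\varepsilon_J.$$

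The chain rule expresses $\partial_U\exp(L)$ as a sum over partitions of $U$. Factoring out the first derivatives gives

$$\partial_UF_W=F_W\,Z_U\prod_{v\in U}m_v.\tag{4}$$

Hence (3) is equivalent to the vanishing of

$$\Delta_{ab}=Z_{C+a+b}Z_C-Z_{C+a}Z_{C+b}.\tag{5}$$

Replacing $F$ by $F^t$ replaces each $\varepsilon_J$ by $t^{1-|J|}\varepsilon_J$.

## 3 Conditional independence and dependence properties of CDNs

We begin by finding the lowest-order terms of (5). The exchange argument below is the one underlying the Christoffel–Darboux identity for matchings of Heilmann and Lieb [4]. Isolating shortest paths by means of a small parameter is familiar from Gaussian models [7], and [10] also argues by expanding derivatives over partitions and rescaling.

**Lemma (Shortest Paths).** *Take a graph on $C+a+b$. Set $\varepsilon_J=0$ unless $J$ is a clique, and regard the other $\varepsilon_J$ as indeterminates. If $a$ and $b$ are disconnected, then $\Delta_{ab}=0$. If they are at distance $d$, then*

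$$\Delta_{ab}=(-1)^{d-1}\sum_{\Pi}\ \prod_{uv\in\Pi}\varepsilon_{uv}+\mathcal R,\tag{6}$$

*where $\Pi$ ranges over the shortest paths from $a$ to $b$. Each monomial of $\mathcal R$ has either more than $d$ factors, or exactly $d$ factors of which at least one has $|J|\ge3$.*

*Proof.* A term of the first product in (5) is a pair $(\mathcal M,\mathcal N)$ of packings of $C+a+b$ and $C$. A term of the second is a pair of packings of $C+a$ and $C+b$. Call a pair *linked* if a chain of successively intersecting blocks leads from $a$ to $b$.

In an unlinked pair, move every block in the connected component of $b$ to the other packing. These blocks avoid $a$ and meet no block outside the component. This is therefore a weight-preserving bijection between the unlinked pairs of the two kinds, and only linked pairs contribute to (5).

Since blocks are cliques, a linked pair requires $a$ and $b$ to be connected, and it has at least $d$ blocks. If it has exactly $d$ blocks, all of size two, they are the edges of a shortest path. The edge at $a$ lies in $\mathcal M$, and consecutive edges lie in different packings. So each shortest path occurs once: in the first product if $d$ is odd, and in the second if $d$ is even. □

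The terms of the sum in (6) may have either sign, and we have no free parameters with which to separate them. To rule out cancellation we use a special case of Rosenlicht's theorem on units of a product of varieties [11], for which we include a proof.

**Lemma (Products of Sums).** *Let $f_1,\dots,f_n$ be continuous real functions on one interval and $g_1,\dots,g_n$ on another, with $f_1$ and $g_1$ nonconstant. Then $\prod_{s}\big(f_s(\xi)+g_s(r)\big)$ is not of the form $p(\xi)q(r)$ with $p$ and $q$ nowhere zero.*

*Proof.* Suppose it is. Let $\mathcal X,\mathcal Y\subseteq\mathbb C^{n+1}$ be the Zariski closures of the images of $(1/p,f_1,\dots,f_n)$ and $(1/q,g_1,\dots,g_n)$. The polynomial identity

$$\alpha_0\beta_0\prod_{s=1}^n(\alpha_s+\beta_s)=1$$

holds on the product of the images. Taking closures in one argument at a time, it holds for all $(\alpha,\beta)\in\mathcal X\times\mathcal Y$.

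By Chevalley's theorem, a coordinate projection of a complex algebraic set to $\mathbb C$ has finite or cofinite image. Since $f_1$ and $g_1$ take infinitely many values, $\alpha_1$ and $\beta_1$ each take all but finitely many complex values. We can therefore choose $\alpha_1=-\beta_1$, which contradicts the identity. □

For the next lemma, let $L$ be any real function on a box in $\mathbb R^W$ with continuous derivatives $\partial_JL$, and define $m_v$ and $w_{uv}$ as before. Assume that each $m_v$ is nowhere zero, and that each $w_{uv}$ is either nowhere zero or identically zero. The nonzero $w_{uv}$ define a graph on $C+a+b$. For a vertex $u$ at finite distance $k\ge1$ from $b$ in this graph, put

$$\Gamma_u=\sum_{u=v_0,v_1,\dots,v_k=b}\frac{w_{v_0v_1}w_{v_1v_2}\cdots w_{v_{k-1}v_k}}{m_{v_1}^2\cdots m_{v_{k-1}}^2},$$

where the sum is over shortest paths. The sum in (6) is then $\Gamma_a/(m_am_b)$.

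**Lemma (No Cancellation).** *Under these assumptions, $\Gamma_u$ does not vanish identically on any sub-box.*

*Proof.* We use induction on $k$. For $k=1$ we have $\Gamma_u=w_{ub}\neq0$.

Let $k\ge2$. Let $N_1$ be the set of neighbors of $u$ at distance $k-1$ from $b$, and let $N_2$ be the set of all vertices at distance $k-2$ from $b$. For $v\in N_2$, put $y_v=1$ if $k=2$ and $y_v=\Gamma_v/m_v^2$ otherwise. Then

$$\Gamma_u=\sum_{s\in N_1}\frac{w_{us}\Gamma_s}{m_s^2},\qquad \Gamma_s=\sum_{v\in N_2}w_{sv}y_v\quad(s\in N_1).\tag{7}$$

No vertex $v$ within distance $k-2$ of $b$ is adjacent to $u$, so $w_{uv}\equiv0$ for all such $v$. This has two consequences. The functions $y_v$ do not depend on $x_u$, since none of the $m$'s and $w$'s from which they are built does. Also, $w_{us}$ does not depend on $x_{N_2}$, since $\partial_vw_{us}=\partial_sw_{uv}=0$ for $v\in N_2$.

Suppose that $\Gamma_u\equiv0$ on a sub-box. Fix $s_0\in N_1$. By induction, the sub-box contains a point $x^*$ with $\Gamma_{s_0}(x^*)\ne0$. Freeze the coordinates outside $N_2+u$ at their values in $x^*$. By Peano's existence theorem, the system

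$$\frac{dx_v}{dr}=y_v,\qquad x_v(0)=x_v^*\qquad(v\in N_2)$$

has a continuously differentiable solution near $r=0$. The system does not involve $x_u$, so the same solution serves for every $x_u$.

Let $M_s(\xi,r)$ be the value of $m_s$ at $x_u=\xi$ and $x_{N_2}=x_{N_2}(r)$, for $(\xi,r)$ in a small rectangle about $(x_u^*,0)$. The derivative $\partial_\xi M_s=w_{us}$ does not depend on $r$. Hence

$$M_s(\xi,r)=f_s(\xi)+g_s(r),\qquad f_s'=w_{us},\qquad g_s'=\Gamma_s,$$

where the last equality follows from the chain rule and (7). Therefore

$$\partial_\xi\partial_r\log\prod_{s\in N_1}|M_s|=-\sum_{s\in N_1}\frac{w_{us}\Gamma_s}{m_s^2}=-\Gamma_u=0.$$

It follows that $\prod_s(f_s+g_s)=p(\xi)q(r)$ with $p$ and $q$ nowhere zero. But $f_{s_0}'\ne0$ and $g_{s_0}'(0)\neq0$, which contradicts the previous lemma. □

We can now prove the main result. It places no restriction on the graph or on the arity of the functions.

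**Theorem (Conditional Independence and its Converse).** *Let $F$ be a regular CDN.*

1. *If $A$ and $B$ are locally separated given $C$, then $X_A\perp\!\!\!\perp X_B\mid X_C$ under $F$, and under $F^t$ for every admissible $t$.*
2. *Otherwise, $X_A\perp\!\!\!\perp X_B\mid X_C$ holds under $F^t$ for at most $\max\{2|C|-1,0\}$ admissible values of $t$.*

*Proof.* Call $x$ *stable* if the local graph is constant on a box around $x$. Edges present at a point remain present nearby. So in any nonempty open set, a point whose local graph has the most edges is stable, and stable points are dense. If $uv$ is not an edge at a stable point, then $w_{uv}$ vanishes nearby, and so does $\partial_JL$ for every $J\supseteq\{u,v\}$. The Shortest Paths Lemma thus applies at every stable point, with the graph induced by $G_W(x)$ on $C+a+b$.

Under local separation, that lemma gives $\Delta_{ab}=0$ at all stable points, for all $a$, $b$ and $t$. Continuity and the Conditioning Lemma give the first claim.

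Otherwise, some local graph contains a path from some $a\in A$ to some $b\in B$ with interior in $C$. This path persists on an open set, which contains a box where the local graph is constant. Let $d\geq 1$ be the distance from $a$ to $b$ in that graph restricted to $C+a+b$. By the No Cancellation Lemma, the box contains a point $x$ with $\Gamma_a(x)\ne0$. At this point, the quantity (5) for $F^t$ is a polynomial in $\tau=1/t$, and by (6) it equals

$$(-1)^{d-1}\frac{\Gamma_a(x)}{m_a(x)m_b(x)}\,\tau^d+\text{higher powers of }\tau.$$

If $C$ is empty, the polynomial is $\tau\varepsilon_{ab}(x)$ and has no positive root. If $C$ is nonempty, its degree is at most $2|C|$, because $Z_U$ has degree at most $|U|-1$ for nonempty $U$. It then has at most $2|C|-d$ positive roots. Conditional independence under $F^t$ requires $1/t$ to be one of them. □

Example (2) attains the bound for $|C|=1$. It also shows that no criterion based only on the local graphs can be exact for all CDNs, since $F$ and $F^2$ have the same local graphs. The theorem shows that local separation is the weakest sufficient condition of this kind.

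**Corollary (Faithfulness).** *Suppose that $F$ is regular, that all its marginals are real analytic, and that any two variables adjacent in $G$ are marginally dependent. Then local separation coincides with separation in $G$, and $F^t$ is faithful to $G$ for all but finitely many admissible $t$.*

*Proof.* Let $u,v\in W$ be adjacent, and suppose that $w_{uv}\equiv0$. Then

$$F_W(x_u,x_v,z)\,F_W(x_u',x_v',z)=F_W(x_u,x_v',z)\,F_W(x_u',x_v,z).$$

Sending $z$, $x_u'$ and $x_v'$ to their upper endpoints shows that $X_u$ and $X_v$ are independent, contrary to assumption. So each such $w_{uv}$ is a nonzero analytic function, and at some point none of them vanishes. The local graph there is the subgraph of $G$ induced on $W$. This proves the first claim. The second follows from the theorem, as there are finitely many triples $(A,B,C)$. □

## 4 An exact converse for pairwise networks

In this section each function is a regular CDF of one or two variables. After merging functions with the same scope, we may write $\ell_{uv}=\log\phi_{uv}$, so that $w_{uv}=\partial_u\partial_v\ell_{uv}$ depends only on $(x_u,x_v)$. We assume the following for both orderings of each edge.

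**Integrable lower tails** For all $x_u$ and $x_v$,

$$\int_{\inf I_v}^{x_v}|w_{uv}(x_u,y)|\,dy<\infty.\tag{8}$$

This holds whenever $\phi_{uv}$ is totally positive of order two, that is, $w_{uv}\ge0$. Indeed, since $\partial_u\ell_{uv}>0$, the integral is then at most $\partial_u\ell_{uv}(x_u,x_v)$. Gumbel copulas and Clayton copulas with positive parameter are examples.

Condition (8) also holds for every copula whose density is smooth and positive on the closed unit square. In that case $\phi_{uv}/(x_ux_v)$ is smooth and positive there, so $w_{uv}$ is bounded. This covers the Frank copulas used in [12], with parameters of either sign. Finally, (8) is unaffected by smooth changes of each argument with positive derivative.

**Theorem (Pairwise Networks).** *In a pairwise CDN on any graph, with regular functions satisfying (8), $X_A\perp\!\!\!\perp X_B\mid X_C$ holds if and only if $A$ and $B$ are locally separated given $C$.*

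*Proof.* Sufficiency was proved in Section 3. For necessity, suppose that the independence holds, but that $G_W(x^0)$ connects some $a\in A$ to some $b\in B$ within $C+a+b$. Let $\Pi$ be a shortest such path, of length $d$. We will remove all vertices outside $\Pi$ by sending them to their lower endpoints.

For a vertex set $U$, define the polynomial

$$Y_U=\sum_{\text{matchings }\mathcal M\text{ of }G[U]}\ \prod_{uv\in\mathcal M}w_{uv}\prod_{v\in U\text{ unmatched}}m_v.$$

For $U\ni a,b$, put $D_U=Y_UY_{U-a-b}-Y_{U-a}Y_{U-b}$. Call $U\supseteq\Pi$ *null* if $G[U]$ is connected and there are functions $c_v:I_v\to[0,\infty)$ such that $D_U$ vanishes for all $x_U$ under the substitution

$$m_v=c_v(x_v)+\sum_{u\in U:\ uv\in G}\partial_v\ell_{uv}(x_u,x_v).\tag{9}$$

We first exhibit a null set. By (4), the original model has $Y_U=\partial_UF_W/F_W>0$, and by (3) it has $D_{C+a+b}\equiv0$. Let $U_0$ be the component of $a$ in $G[C+a+b]$, and let $U_1$ be the rest of $C+a+b$. Then $D_{C+a+b}=D_{U_0}Y_{U_1}^2$, so $D_{U_0}\equiv0$. Freeze the coordinates outside $U_0$. The contributions to $m_v$ other than those of edges within $U_0$ are now nonnegative functions of $x_v$. So $U_0$ is null.

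Next let $U$ be null and strictly larger than $\Pi$. Extend $\Pi$ to a spanning tree of $G[U]$ and choose a leaf $v$ outside $\Pi$, with neighbor $u_0$. Then $G[U-v]$ is connected. We claim that $U-v$ is null.

Fix $x_{U-v}$. By (9), $m_v\ge\partial_v\ell_{u_0v}>0$. This lower bound is not integrable at $\inf I_v$, because $\phi_{u_0v}$ tends to zero there. By (8), $\sum_{u\in U-v}|w_{uv}|$ is integrable there. Hence there is a sequence $x_v\to\inf I_v$ along which

$$\sum_{u\in U-v}|w_{uv}|\big/m_v\to0.$$

Again by (8), each $\partial_u\ell_{uv}(x_u,x_v)$ has a finite nonnegative limit as $x_v\to\inf I_v$, and this limit depends only on $x_u$. Add it to $c_u$. The other $m_u$ then converge to the values given by (9) for $U-v$. For every $U'\subseteq U$ containing $v$ we have

$$Y_{U'}=m_vY_{U'-v}+\sum_{u\in U'-v}w_{uv}Y_{U'-u-v}.$$

So $D_U/m_v^2\to D_{U-v}$ along the sequence. As $x_{U-v}$ was arbitrary, the claim follows.

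By repetition, $\Pi$ itself is null. At $x^0$, however, the nonzero $w_{uv}$ among its vertices are exactly those of its edges. The only linked pair in the proof of the Shortest Paths Lemma is then the alternating one, so

$$D_\Pi=(-1)^{d-1}\prod_{uv\in\Pi}w_{uv}(x^0)\ne0,$$

whatever the values of the $m_v$. This is a contradiction. □

In particular, a pairwise network satisfying both (8) and the assumptions of the Corollary is itself faithful to $G$. Condition (8) cannot be dropped: the network (2) has $w_{13}=w_{23}=-1$ on an unbounded domain, and it violates the conclusion.

## 5 Application: Networks of Gaussian functions

We now let each $\phi_e$ be a Gaussian CDF of any dimension, with mean $\mu_e$ and positive definite covariance $\Sigma_e$. The joint distribution is in general not Gaussian. Given $W$, let $K_e$ be the inverse of the submatrix of $\Sigma_e$ on $e\cap W$. Padding with zeros, define

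$$K=\sum_{e\in E}K_e.$$

We will see that moving far out in an imaginary direction has the same effect as raising $F$ to a large power. The following lemma, a complex version of the usual Mills ratio asymptotics, makes this precise.

**Lemma (Imaginary Arguments).** *Let $P$ be a positive definite $k\times k$ matrix, and let*

$$M(\zeta)=\int_{[0,\infty)^k}\exp\big(\zeta^Ty-\tfrac12y^TPy\big)\,dy.$$

*Let $\zeta_R=iR\eta+\zeta_0$, where $\zeta_0$ is fixed and $\eta\in\mathbb R^k$ has no zero entry. Then $M(\zeta_R)\ne0$ for large $R$, and every derivative of $\log M$ of positive order tends to zero at $\zeta_R$ as $R\to\infty$.*

*Proof.* For a multi-index $\beta$ and positive $\lambda_1,\dots,\lambda_k$, a change of variables gives

$$\partial^\beta M(\zeta)=\prod_j\lambda_j^{\beta_j+1}\int_{[0,\infty)^k}y^\beta\exp\Big(\sum_j\zeta_j\lambda_jy_j-\tfrac12\sum_{j,l}P_{jl}\lambda_j\lambda_ly_jy_l\Big)dy.$$

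On a small complex polydisc about $\lambda=(1,\dots,1)$, the real part of the quadratic form is uniformly positive definite. The right side is holomorphic in $\lambda$ there, so the identity extends to this polydisc.

Take $\lambda_j=\exp(i\theta\operatorname{sgn}\eta_j)$ with small $\theta>0$. Then $\operatorname{Re}(i\eta_j\lambda_j)=-|\eta_j|\sin\theta<0$. Substituting $y/R$ for $y$ and using dominated convergence, we obtain

$$R^{k+|\beta|}\,\partial^\beta M(\zeta_R)\longrightarrow\prod_j\frac{\beta_j!}{(-i\eta_j)^{\beta_j+1}}\neq0.$$

Thus $M(\zeta_R)\neq0$ for large $R$, and $\partial^\beta M/M\to0$ for $\beta\ne0$. Derivatives of $\log M$ are polynomials without constant term in these ratios. □

**Theorem (Gaussian Networks).** *Suppose that $K_{uv}\ne0$ for all $u,v\in W$ that are adjacent in $G$. Then $X_A\perp\!\!\!\perp X_B\mid X_C$ holds if and only if $A$ and $B$ are separated given $C$ in $G$.*

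*Proof.* Only necessity needs proof. Suppose that the independence holds, and that $a\in A$ and $b\in B$ are at finite distance $d$ in $G[C+a+b]$.

The marginal of $\phi_e$ on $e\cap W$ is $\int_{y\ge0}p_e(z-y)\,dy$, where $p_e$ is the corresponding Gaussian density. Restricting vectors to $e\cap W$, this equals

$$p_e(z)\,M_e\big(K_e(z-\mu_e)\big),\tag{10}$$

where $M_e$ is the function of the previous lemma for $P=K_e$. So $F_W$ is entire, and (3) holds on all of $\mathbb C^W$.

Choose a box in $\mathbb R^W$ that avoids the hyperplanes $(K\xi)_v=0$ for $v\in W$ and $(K_e\xi)_v=0$ for $v\in e\cap W$. Apply the No Cancellation Lemma on this box to the function $\frac12\xi^TK\xi$, whose graph is $G[C+a+b]$ by hypothesis. We obtain a point $\xi$ at which

$$S=\sum_\Pi\ \prod_{uv\in\Pi}\frac{K_{uv}}{(K\xi)_u(K\xi)_v}\ne0,$$

where the sum is over the shortest paths from $a$ to $b$.

Now evaluate the original model at $z=iR\xi$. By (10) and the previous lemma, $F_W(z)\neq0$ for large $R$, and

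$$m_v=-iR(K\xi)_v+O(1),\qquad w_{uv}=-K_{uv}+o(1),\qquad \partial_JL=o(1)\quad(|J|\ge3).$$

In particular each $m_v$ is nonzero, so (3) and (4) give $\Delta_{ab}(z)=0$. On the other hand,

$$\varepsilon_{uv}=R^{-2}\left(\frac{K_{uv}}{(K\xi)_u(K\xi)_v}+o(1)\right),\qquad \varepsilon_J=O(R^{-3})\quad(|J|\ge3).$$

Moreover, $\varepsilon_J=0$ unless $J$ lies in the scope of one function, in which case it is a clique of $G$. The remainder in (6) is therefore $O(R^{-2d-1})$, and $R^{2d}\Delta_{ab}(z)\to(-1)^{d-1}S\ne0$. This is a contradiction. □

Suppose that any two functions share at most one variable. Then each off-diagonal entry of $K$ comes from a single function, so the network is faithful as soon as no $\Sigma_e$ has a vanishing correlation or partial correlation. In particular, every network with one bivariate Gaussian function per edge and nonzero correlations is faithful, for all graphs, signs, means and variances. This differs from jointly Gaussian bi-directed models, where $\rho_{12}=\rho_{13}\rho_{23}$ already produces a cancellation on a triangle.

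For arbitrary scopes, take $\Sigma_e=I+\mathbf 1\mathbf 1^T$. Each $k\times k$ principal submatrix has inverse $I-\mathbf 1\mathbf 1^T/(k+1)$, so $K_{uv}<0$ for all adjacent pairs and all $W$. Thus every CDN graph carries an explicit faithful model, and the criterion of [5, 6] is complete among criteria that use only that graph.

## 6 Discussion and future work

We have shown that local separation is sufficient for conditional independence in a regular CDN, and that it is necessary except at a bounded number of powers of the CDF. For pairwise networks with integrable lower tails, and for Gaussian networks with nonzero precision entries, the converse holds for the given model itself. In these families, dependencies as well as independencies can be read from the model without computing its density.

In general $t=1$ can be an exceptional power, as (2) shows, and we have not classified the networks for which this happens. We also do not know whether the bound $2|C|-1$ is attained when $|C|\ge2$. Finally, our proofs use continuous variables, so discrete CDNs, in which finite differences replace derivatives, are not covered.
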